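# Stealth Communication with Vanishing Power and No Channel Advantage: A Two-Thirds Law for Markov Obfuscation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stealth communication of a uniform message over $n$ channel uses is studied when the warden's channel is strictly better than the receiver's. The obfuscation energy is of order $n^\beta$ and the key length is of order $n^\kappa$, where $0\le\kappa<\beta<1$ and $\kappa=0$ includes the absence of a key. For binary symmetric channels, the best stationary first-order Markov obfuscation is shown to support $\Theta(n^{(2\beta+\kappa)/3}\log n)$ nats, whereas i.i.d. obfuscation supports $O(n^\kappa)$ nats. For Gaussian channels with i.i.d. obfuscation and no peak constraint, the capacity per unit energy is found in closed form. The codes use private randomness and reproduce the obfuscation law exactly. The converses hold for all stochastic encoders.

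## I. Introduction

In covert communication, Alice sends a message to Bob while a warden, Warren, tests whether she is silent. Over Gaussian channels and typical discrete memoryless channels, she can send on the order of $\sqrt n$ nats in $n$ channel uses [1]–[3]. No secret key is needed if Bob has the better channel [3], [4].

In *stealth communication* [5], Alice sends an obfuscation signal when she has no message. This costs energy but can overcome the square root law. Lentner and Kramer [6] connected the two settings through vanishing power (VP). For binary symmetric channels (BSCs), they showed that independent and identically distributed (i.i.d.) obfuscation with energy of order $n^\beta$ supports on the order of $n^{\max(\beta,1/2)}$ nats. They left the converse open and noted that the tradeoff depends on the obfuscation that one allows.

The difficult case is when Warren has the better channel. The scheme of [6] then consumes a key whose length is proportional to that of the message. At the other extreme, if every obfuscation is allowed, Alice can send dummy codewords and needs no key. However, an innocent transmitter usually has simple statistics, such as independent symbols or on-off traffic. The question is how much such statistics can hide when the key is short or absent.

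This paper gives two answers. Both assume a uniform message, private randomness at the encoder, a strictly better channel for Warren, and a key length of order $n^\kappa$ with $0\le\kappa<\beta<1$.

1. **A two-thirds law for BSCs.** The best stationary first-order Markov obfuscation supports $\Theta(n^{(2\beta+\kappa)/3}\log n)$ nats. Without a key, one bit of memory thus raises the throughput from $O(1)$ to $\Theta(n^{2\beta/3}\log n)$. This beats the square root law exactly when $\beta\ge3/4$. The same law holds for obfuscation by independent bursts whose probabilities do not increase with their length.

2. **An exact capacity for Gaussian channels.** Without a peak constraint, the best i.i.d. obfuscation attains the fraction
$$\frac{\sqrt{1-\kappa}-\sqrt{\beta-\kappa}}{\sqrt{1-\kappa}+\sqrt{\beta-\kappa}}$$
of the ordinary capacity per unit energy. Without a key, this fraction is $(1-\sqrt\beta)/(1+\sqrt\beta)$.

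Sec. II describes the model and reviews logarithmic Sobolev inequalities. Sec. III develops one-shot bounds for general obfuscation. These are applied to BSCs in Sec. IV and to Gaussian channels in Sec. V. Sec. VI relates the results to earlier work.

## II. Preliminaries

### A. Notation

Logarithms are natural. We write $[n]=\{1,\dots,n\}$, $[x]^+=\max(x,0)$ and $\log^+x=[\log x]^+$. Strings are written as $X=X_1,\dots,X_n$, and $d(\cdot,\cdot)$ is Hamming distance. Informational divergence is $\mathbb D$ and variational distance is $\mathbb V$, so Pinsker's inequality reads $\mathbb V^2\le\mathbb D/2$.

The letters $c$ and $C$ denote positive constants that depend only on the fixed parameters and may change from line to line. Asymptotic bounds are for sufficiently large $n$.

### B. Model

Bob observes $Y$ at noise level $p$ and Warren observes $Z$ at noise level $q$.

- For BSCs, these are cross-over probabilities with $0<q<p<1/2$.
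- For additive white Gaussian noise (AWGN) channels, they are variances with $0<q<p=1$.

The output law for input law $P$ at noise level $t$ is denoted $P^{(t)}$. The energy of $P$ is $\mathbb E\sum_iX_i^2$. The energy budget is $E=bn^\beta$, where $b>0$ and $0<\beta<1$.

When idle, Alice sends $X\sim P_o$, where $P_o$ may depend on $n$. Otherwise she applies a stochastic encoder to a message $W$ and a key $S$, which are independent and uniform on $[M]$ and $[K]$. Bob computes $\hat W$ from $(Y,S)$. Warren knows the code and $P_o$. For fixed $0<\epsilon<1$ and $0<\delta<\infty$, we require
$$\Pr[\hat W\ne W]\le\epsilon,\qquad \mathbb D\big(P_Z\,\|\,P_o^{(q)}\big)\le\delta. \tag{1}$$

Let $M^*(P_o)$ be the largest $M$ that is possible with at most $K$ key values. We measure the key length by
$$k=\log(1+K),$$
so that $k=\log2$ means no key. The converses place no energy constraint on the code.

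A code has *perfect stealth* if $P_X=P_o$. It then has the same energy as the obfuscation and is undetectable even over a noiseless channel.

Let $\mathbb E_1$ and $\mathbb E_o$ be expectations under the code and under obfuscation. By data processing, (1) implies for every function $h$ with values in $[0,1]$ that
$$\mathbb E_1[h(Z)]\,\log\frac1{\mathbb E_o[h(Z)]}\le\delta+\log2. \tag{2}$$

### C. Logarithmic Sobolev Inequalities

On $\{0,1\}^n$, let $\nabla_if(x)$ be the change in $f$ when bit $i$ of $x$ is flipped. On $\mathbb R^n$, let $\nabla_i$ be the partial derivative. Write $\operatorname{Ent}(g)=\mathbb E[g\log g]-\mathbb E[g]\log\mathbb E[g]$. A law $Q$ satisfies a logarithmic Sobolev inequality (LSI) with constant $\Gamma$ if
$$\operatorname{Ent}_Q(f^2)\le\Gamma\,\mathcal E_Q(f),\qquad \mathcal E_Q(f)=\sum_i\mathbb E_Q\big[(\nabla_if)^2\big], \tag{3}$$
for all $f$ (smooth and bounded in the real case). We call an input law $P$ *$\Gamma$-regular* if $P^{(t)}$ satisfies (3) for every $t\in[q,p]$. Three known facts are used.

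**(F1)** The functional Ent is subadditive over independent variables [7, Ch. 5]. Hence (3) is preserved under products, and the constants add under convolution.

**(F2)** Let $f$ be a function of independent finite-valued variables $\zeta_j$, where the nonzero probabilities of $\zeta_j$ are at least $\mu_j$. By [8, Thm. A.1] and (F1),
$$\operatorname{Ent}(f^2)\le\sum_j\Big(2+\log\frac1{\mu_j}\Big)\,\mathbb E\big[\operatorname{Var}_{\zeta_j}f\big].$$
In particular, every product law on $\{0,1\}^n$ satisfies (3) with $\Gamma=1$.

**(F3)** Consider a law on $\mathbb R$ with positive density $\psi$, upper tail $\Psi$ and median $y_*$. By [9, Thm. 5.3], it satisfies (3) with $\Gamma\le C(B_++B_-)$. Here $C$ is universal,
$$B_+=\sup_{z>y_*}\ \Psi(z)\log\frac1{\Psi(z)}\int_{y_*}^z\frac{dy}{\psi(y)},$$
and $B_-$ is the same quantity for the reflected law.

## III. One-Shot Bounds for Stealth Communication

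### A. Coding with Perfect Stealth

The first bound combines Poisson matching [10], random binning [11] and a maximal coupling, which was used for perfect stealth in [12].

Let $P_o$ have finite support, let $X\sim P_o$, and let $Y$ be Bob's output. Choose channels $P(v|x)$ and $R(v|y)$ into a finite set, and draw $V$ from $P(\cdot|X)$. Choose a set $\mathcal T$ of pairs $(x,v)$ and define
$$D=\mathbb E\big[\mathbb D\big(P(\cdot|X)\,\|\,R(\cdot|Y)\big)\big],\qquad \mu=\max_v\Pr[(X,v)\in\mathcal T].$$

**Lemma 1.** For all $M$ and $K$, there is a code with perfect stealth and
$$\Pr[\hat W\ne W]\le\frac{D+\sqrt{2D}}{k}+\Pr[(X,V)\notin\mathcal T]+\sqrt{MK\mu}. \tag{4}$$

*Proof.* Assume $D<\infty$. For every $v$, independently draw a unit exponential variable $T_v$ and a uniform label $\phi(v)=(\phi_1(v),\phi_2(v))\in[M]\times[K]$. These form the public codebook. Define
$$F(x)=\arg\min_v\ T_v/P(v|x).$$
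Averaged over codebooks, $F(x)$ has law $P(\cdot|x)$. We may therefore take $V=F(X)$.

*Alice:* For the given codebook, couple $X\sim P_o$ with a uniform pair $(W,S)$ so that $(W,S)=\phi(V)$ with the largest possible probability. The encoder is the conditional law of $X$ given $(W,S)$.

*Bob:* Among the $v$ with $\phi_2(v)=S$, Bob minimizes $T_v/R(v|Y)$ and outputs $\phi_1(v)$.

*Stealth:* We have $P_X=P_o$ for every codebook.

*Reliability:* First consider the event $(W,S)\ne\phi(V)$. Its probability is the variational distance of $\phi(V)$ from uniform. Fix the $T_v$ and set $a_v=\Pr[F(X)=v,\ (X,v)\in\mathcal T]\le\mu$. The sum of the $a_v$ with a given label has variance at most $\mu/(MK)$ over the choice of $\phi$. The expected variational distance is thus at most $1-\sum_va_v+\sqrt{MK\mu}$. Averaging over the $T_v$ gives the last two terms of (4).

If $(W,S)=\phi(V)$, an error requires some $v'\ne V$ with
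$$\phi_2(v')=\phi_2(V),\qquad T_{v'}/R(v'|Y)\le T_V/R(V|Y). \tag{5}$$
Condition on $(X,Y,V)=(x,y,v)$. Abbreviate $P=P(\cdot|x)$, $R=R(\cdot|y)$ and $\Lambda=P(v)/R(v)$. By memorylessness, $T=T_v/P(v)$ and the differences $T_{v'}-TP(v')$, $v'\neq v$, are independent unit exponentials. The inequality in (5) therefore has probability at most $[\Lambda R(v')-P(v')]^+$. These numbers sum to at most $[\Lambda-1]^++\mathbb V(P,R)$. Hence (5) holds for some $v'$ with probability at most
$$\min\Big\{1,\frac{[\Lambda-1]^+}K\Big\}+\frac{\mathbb V(P,R)}K\le\frac{\log^+\Lambda+\mathbb V(P,R)}k,$$
where we used concavity of the logarithm on $[1,1+K]$.

Since $\log^+(1/\Lambda)\le[1/\Lambda-1]^+$, we have $\mathbb E\log^+\Lambda\le D+\mathbb E\,\mathbb V(P,R)$. Pinsker's inequality gives $2\,\mathbb E\,\mathbb V(P,R)\le\sqrt{2D}$. Thus (4) holds on average, and so for some codebook. ∎

### B. Converse Bounds

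The next bound says that each nat of key buys at most $O(\Gamma)$ nats of message. The proof adapts Gross's derivation of hypercontractivity [13] to a law that changes as noise is added. Hypercontractivity was used in a similar way for common randomness in [14].

**Lemma 2.** There are $\eta>0$ and $C$, depending only on the channels, $\epsilon$ and $\delta$, with the following property. Suppose $P_o$ is within variational distance $\eta$ of a mixture of $\Gamma$-regular laws $P_u$, where $\Gamma\ge1$. Suppose also that $P_u^{(p)}\le J\bar Q$ for all $u$ and some probability measure $\bar Q$. Then
$$\log M^*(P_o)\le\log J+C\,\Gamma k. \tag{6}$$

For a finite mixture, one may take $J$ to be the number of components.

*Proof.* Start from $Z(0)=Z$. For BSCs, flip each bit independently at rate one. For AWGN channels, add a standard Brownian motion. The noise level reaches $p$ at a time $\tau_0>0$ that depends only on the channels, so we may take $Y=Z(\tau_0)$.

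*Hypercontractivity:* Let $X\sim P_u$ and let $\mathcal D$ be an output set of positive probability. For $0\le\tau<\tau_0$, define
$$g_\tau(z)=\Pr[Y\in\mathcal D\mid Z(\tau)=z],\qquad r=r(\tau)=2e^{(\tau_0-\tau)/\Gamma},\qquad f=g_\tau^{r/2}.$$
Let $G(\tau)=\mathbb E[f^2]$, with expectations taken over $Z(\tau)$. Since $g_\tau(Z(\tau))$ is a martingale, the derivative of $G$ at fixed $r$ is
$$\sum_i\mathbb E\big[\nabla_i(g_\tau^r)-rg_\tau^{r-1}\nabla_ig_\tau\big]\qquad\text{or}\qquad\frac{r(r-1)}2\sum_i\mathbb E\big[g_\tau^{r-2}(\nabla_ig_\tau)^2\big]$$
for BSCs and AWGN channels, respectively.

Both expressions are at least $\mathcal E(f)$. For the first, convexity of $x^{r/2}$ gives $rg_\tau^{r-1}\nabla_ig_\tau\le2f\nabla_if$, and $\nabla_i(f^2)-2f\nabla_if=(\nabla_if)^2$. The second equals $(2-2/r)\mathcal E(f)$. Including the dependence on $r$ and using $r'/r=-1/\Gamma$, we obtain
$$\frac{d}{d\tau}\frac{\log G}{r}\ge\frac1{rG}\Big(\mathcal E(f)-\frac1\Gamma\operatorname{Ent}(f^2)\Big)\ge0.$$
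Also $G(\tau)\le\mathbb E[g_\tau]=P_u^{(p)}(\mathcal D)$. Letting $\tau\to\tau_0$ and writing $r_0=r(0)$ gives
$$\mathbb E\big[g_0(Z)^{r_0}\big]\le P_u^{(p)}(\mathcal D)^{r_0/2}\le P_u^{(p)}(\mathcal D)^{1+\tau_0/\Gamma}. \tag{7}$$
This bound is trivial if $\mathcal D$ has probability zero.

*Warren's test:* Let $\mathcal D_{w,s}$ be Bob's decoding sets. Call $(w,s)$ *light* if $\bar Q(\mathcal D_{w,s})\le2/((1-\epsilon)M)$. The sets are disjoint for fixed $s$, so at most a fraction $(1-\epsilon)/2$ of the pairs are not light. Define
$$h(z)=\max_{(w,s)\text{ light}}\Pr[Y\in\mathcal D_{w,s}\mid Z=z]^{r_0}.$$
Reliability and Jensen's inequality give
$$\mathbb E_1[h]\ge\theta:=\big((1-\epsilon)/2\big)^{2e^{\tau_0}}.$$
By (2), we have $\mathbb E_o[h]\ge e^{-(\delta+\log2)/\theta}=:2\eta$. On the other hand, summing (7) over the light pairs gives
$$\mathbb E_o[h]\le\eta+K\Big(\frac{2J}{(1-\epsilon)M}\Big)^{\tau_0/\Gamma}.$$
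Comparing the two bounds proves (6). ∎

We also need a bound that remains useful for long keys.

**Lemma 3.** For BSCs, the following holds after decreasing $\eta$ if necessary. If $\Pr[d(X,\mathcal U)\le r]\ge1-\eta$ for $X\sim P_o$ and a set $\mathcal U\subseteq\{0,1\}^n$, then
$$\log M^*(P_o)\le C\big(\log|\mathcal U|+r+\min\{k,\sqrt n\}\big). \tag{8}$$

*Proof.* If $d(x,\mathcal U)\le r$, then
$$P_{Y|X=x}\le p^{-r}\sum_{u\in\mathcal U}P_{Y|X=u}. \tag{9}$$
Point masses are $1$-regular. Lemma 2 with $J=p^{-r}|\mathcal U|$ thus gives the bound with $k$.

For the bound with $\sqrt n$, let $\mathcal A=\{z:d(z,\mathcal U)>nq+r+\sqrt{n/\eta}\}$. By Chebyshev's inequality, $\mathcal A$ has probability at most $2\eta$ under obfuscation. By (2), it has probability at most $(1-\epsilon)/4$ under the code if $\eta$ is small.

Set $r_1=C_1(\log|\mathcal U|+r+\sqrt n)$ and consider an input $x$ with $d(x,\mathcal U)>r_1$. For $u\in\mathcal U$, the difference $d(Z,u)-d(Z,x)$ is a sum of $d(x,u)$ independent signs with mean $1-2q$. By Hoeffding's inequality, all these differences exceed $(1-2q)r_1/2$, except with probability at most $|\mathcal U|e^{-(1-2q)^2r_1/8}$. Moreover, $d(Z,x)\ge nq-\sqrt n$ with probability at least $3/4$.

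For large $C_1$, it follows that $\Pr[Z\in\mathcal A\mid X=x]\ge1/2$. The code therefore uses such inputs with probability at most $(1-\epsilon)/2$. Applying (9) with $r_1$ gives
$$\frac{1-\epsilon}2\le\Pr[\hat W=W,\ d(X,\mathcal U)\le r_1]\le\frac{p^{-r_1}|\mathcal U|}M.\qquad∎$$

## IV. Stealth Communication with Bursty VP Obfuscation

This section treats BSCs. A *Markov obfuscation* is a stationary first-order Markov chain on $\{0,1\}$. It moves from $0$ to $1$ with probability $a$ and from $1$ to $0$ with probability $1/L$, where $1\le L<\infty$. The runs of ones thus have mean length $L$. We write
$$\pi=\Pr[X_i=1],\qquad a=\frac{\pi}{(1-\pi)L},\qquad \rho=1-a-\frac1L.$$

A *burst process* activates each interval of $\ell$ consecutive integers independently with probability $\nu_\ell$. It sets $X_i=1$ if and only if $i$ lies in an active interval. The process is *monotone* if $\nu_1\ge\nu_2\ge\cdots$. This includes i.i.d. symbols, as well as bursts with geometric or power-law lengths.

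**Theorem 1.** Let $0<q<p<1/2$ and $0<\lambda<\beta<1$. Let $P_o$ be the Markov obfuscation with $\pi=E/n$ and $L=\lceil n^\lambda\rceil$. For every sequence of key sizes,
$$\log M^*(P_o)=\Theta\Big(\min\Big\{\frac EL,\ kL^2\Big\}\log n+\min\{k,\sqrt n\}\Big). \tag{10}$$
The order of the first term is achievable with perfect stealth.

**Theorem 2 (two-thirds law).** Let $0<q<p<1/2$, $0<\beta<1$ and $k=\Theta(n^\kappa)$. For $0\le\kappa<\beta$, the supremum of $\log M^*(P_o)$ over the laws of energy at most $E$ in each class is as follows.

| Obfuscation class | Throughput in nats |
|---|---|
| i.i.d. | $\Theta(n^\kappa)$ if $\kappa>0$, and $O(1)$ if $\kappa=0$ |
| Markov | $\Theta(n^{(2\beta+\kappa)/3}\log n)$ |
| Monotone burst processes | $\Theta(n^{(2\beta+\kappa)/3}\log n)$ |
| All laws | $\Theta(n^\beta)$ |

For $\kappa\ge\beta$, all four suprema are $\Theta(n^{\max\{\beta,\min\{\kappa,1/2\}\}})$.

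The intuition without a key is as follows. There are about $N=E/L$ runs, and Bob measures each length with a relative error of order $1/L$. If Alice and Bob round the lengths one at a time, they agree only when $N/L$ is small, which limits $N$ to about $E^{1/2}$. If they round all lengths jointly, it suffices that $\sqrt N/L$ is small, which permits $N$ of order $E^{2/3}$. The same gain of Euclidean over $\ell_1$ distance underlies Raz's counterexample to strong parallel repetition [15] and the spherical cubes of [16].

### A. Achievability with a Short Key

We prove that the first term of (10) is achievable. By using fewer key values, we may assume $k\le E/L$. Fix a small $\xi>0$ and place
$$m=\big\lfloor\min\{n/(2L),\ \xi kL^2/\pi\}\big\rfloor$$
consecutive *cells* of length $L$ in the middle of the block. Set $N=m\pi$. Then $N=\Theta(\min\{E/L,kL^2\})$, $N\ge n^c$ and $k=O(N)$.

*Alice's channel:* Let $s_j$ be the fraction of ones of $X$ in cell $j$. Given $X$, draw independent Poisson variables with means $s_j^2+n^{-2}$. Let $V_j\in\{0,1\}$ indicate that the $j$th variable is nonzero. This defines $P(v|x)$.

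*Bob's channel:* An *edge* is a pair of adjacent unequal bits. Let $\omega=2\sqrt{p(1-p)}<1$ and $\Delta=\lceil6\log n/\log(1/\omega)\rceil$. For each position $i$ in a cell, Bob finds a string with at most one edge that is nearest to $Y_{i-\Delta},\dots,Y_{i+\Delta}$. Its middle bit is $\hat X_i$. Let $\hat s_j$ be the fraction of ones of $\hat X$ in cell $j$. Define $R(v|y)$ like $P(v|x)$, with $\hat s_j$ in place of $s_j$.

*Step 1: Divergence per cell.* For $x>0$, we have
$$2x^2\log x-x^2+1\le2(1+\log^+x)(x-1)^2.$$
For $x\ge1$, this follows from $\log x\le(x-1/x)/2$. For $x\le1$, it follows from $\log y\ge(y-1)-(y-1)^2/2$ with $y=1/x$. Taking $x^2$ to be the ratio of the Poisson means and applying data processing, we obtain
$$D\le\frac1{L^2}\sum_{j=1}^m\mathbb E\Big[\Big(2+\log^+\frac{s_j^2+n^{-2}}{\hat s_j^2+n^{-2}}\Big)e_j^2\Big], \tag{11}$$
where $e_j\ge L|s_j-\hat s_j|$ is the number of errors of $\hat X$ in cell $j$. The factor in parentheses is always at most $C\log n$.

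*Step 2: Bob's errors.* Let $d_i$ be the largest $d\le\Delta$ such that $X$ is constant on $[i-d,i+d]$. Suppose $X$ has at most one edge in the window around $i$. A candidate string with the wrong middle bit is constant on one side of $i$, so it differs from $X$ in more than $d_i$ positions. There are at most two candidates at each Hamming distance from the true string. The Bhattacharyya bound thus gives
$$\Pr[\hat X_i\ne X_i\mid X]\le\sum_{d>d_i}2\omega^d\le C\omega^{d_i}. \tag{12}$$

Let $\mathcal G$ be the event that no position with $d_i=\Delta$ is in error. Then $\Pr[\mathcal G^c]\le Cn^{-5}$, so $\mathcal G^c$ contributes $o(\pi)$ to each expectation in (11).

Let $t_j$ count the edges in cell $j$ or within distance $L$ of it. A given adjacent pair is an edge with probability $2\pi/L$. Given the past, this probability is at most $1/L$. Any $r$ distinct pairs are thus all edges with probability at most $2\pi L^{-r}$, which gives $\mathbb E[t_j^4]\le C\pi$.

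Let $\mathcal B_j$ be the event that one of these edges is within distance $5\Delta$ of another one, or of an end of cell $j$. The same estimate gives $\Pr[\mathcal B_j]\le C\pi\Delta/L$. On $\mathcal G$, we have $e_j\le2\Delta t_j$. By the Cauchy–Schwarz inequality, $\mathcal G\cap\mathcal B_j$ contributes at most
$$C\Delta^2(\log n)\,\pi\sqrt{\Delta/L}=o(\pi).$$

It remains to consider $\mathcal G\setminus\mathcal B_j$. Every run of ones that meets the cell now has at least $4\Delta$ positions in the cell, of which at most $2\Delta$ are in error. Hence $\hat s_j\ge s_j/2$, and the factor in (11) is at most $2+\log4$. Moreover, (12) applies throughout the cell, and each value $d<\Delta$ is taken by at most $2t_j$ of its $d_i$. For $X$ outside $\mathcal B_j$, Minkowski's inequality gives
$$\mathbb E\big[e_j^2\,1_{\mathcal G}\mid X\big]^{1/2}\le Ct_j\sum_{d\ge0}\omega^{d/2}\le Ct_j.$$
Each expectation in (11) is therefore at most $C\pi$. With $C$ independent of $\xi$, we conclude that
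$$D\le CN/L^2\le C\xi k. \tag{13}$$

*Step 3: The set $\mathcal T$.* Let $g=\lceil\log n\rceil$. Call $j>g$ a *start* of $v$ if $v_j=1$ and $v_{j-g}=\dots=v_{j-1}=0$. Let $I_j$ indicate that $j$ is a start of $V$.

The string $X$ vanishes on the $g$ cells before cell $j$ with probability $1-o(1)$. Given this, a run of length at least $L$ begins in the first half of cell $j$ with probability at least $c\pi$. In that case $s_j\ge1/2$. Hence $\mathbb E[I_j]\ge c\pi$.

We have $\rho\ge0$ and $\rho^L\le e^{-1}$, so the Markov property gives
$$\operatorname{Cov}(I_j,I_{j'})\le\mathbb E[I_j]\,e^{-[j'-j-g-1]^+},\qquad j'\ge j.$$
The variance of $\sum_jI_j$ is thus at most $Cg$ times its mean. Since $N/g\to\infty$, the string $V$ has at least $c_1N$ starts with probability tending to one, for some $c_1>0$.

Let $\mathcal T$ contain the pairs $(x,v)$ such that $v$ has at least $c_1N$ starts and $x$ has a one in every cell with $v_j=1$. The second condition fails with probability at most $mn^{-2}$. Hence $\Pr[(X,V)\notin\mathcal T]\to0$.

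Now fix $v$. At least $g$ cells lie between any two of its starts. Given $X$ up to the end of one start cell, the next start cell contains a one with probability at most $\pi+\rho^{gL}+La\le4\pi$. The same bound holds for the first start cell. Therefore
$$\mu\le(4\pi)^{c_1N}\le e^{-c_2N\log n}. \tag{14}$$

Choose $M=\lfloor e^{(c_2/2)N\log n}\rfloor$. Since $k=O(N)$, we have $MK\mu\to0$. By (4) and (13), the error probability is at most $C\sqrt\xi+o(1)$. This is below $\epsilon$ for small $\xi$, and the stealth is perfect.

### B. Achievability with a Long Key

The remaining lower bounds use random coding as in [3], [6]. Let $E'\to\infty$ with $E'=o(n)$. Draw $MK'$ codewords with i.i.d. Bernoulli$(E'/n)$ symbols, where $M=\lfloor e^{c_3E'}\rfloor$ and the key takes $K'=\lceil e^{C_3E'}\rceil$ values.

*Reliability:* In the subcodebook selected by the key, Bob looks for a unique codeword that shares more than $E'/2$ ones with $Y$. Suppose only that the additive noise is independent of the codewords and has weight $(p+o(1))n$ with probability tending to one. The overlap is then conditionally binomial. Its mean is $(1-p+o(1))E'$ for the transmitted codeword and $(p+o(1))E'$ for every other one. By Chernoff's bound, the average error probability vanishes for small $c_3$.

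*Stealth:* Let $\bar P$ be Warren's output law averaged over codebooks. Let $Q$ be either $\bar P$ or his output law for the all-zero input. Bounding the divergence by the chi-squared distance and expanding the square gives
$$\mathbb E\,\mathbb D(P_Z\|Q)\le\chi^2(\bar P\|Q)+\frac{e^{CE'}}{MK'}.$$
The last term vanishes for large $C_3$. The first term is zero for $Q=\bar P$ and at most $e^{CE'^2/n}-1$ otherwise. Whenever the right side is at most $\delta/3$, Markov's inequality gives a codebook that satisfies (1).

For $k\to\infty$, we draw three conclusions.

- Taking $E'=c\min\{k,E\}$, i.i.d. obfuscation of energy $E'$ supports on the order of $\min\{k,E\}$ nats.
- Taking $E'=c\min\{k,\sqrt n\}$, the all-zero obfuscation supports on the order of $\min\{k,\sqrt n\}$ nats.
- Every $P_o$ of energy $o(n)$ supports on the order of $\min\{k,\sqrt n\}$ nats. Alice uses the second construction and adds an independent sample of $P_o$ modulo two. This cannot increase the divergence, and Bob's total noise still has weight $(p+o(1))n$.

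The first term of (10) tends to infinity, so the second matters only when $k\to\infty$. This completes the lower bound of Theorem 1.

### C. An LSI for Bursts

The main step of the converse is that bursts of length at most $B$ have an LSI constant of order at most $B^2\log n$.

**Lemma 4.** Let $P_o$ be a burst process of energy at most $E$ such that $\nu_{\ell+1}\le\sigma^2\nu_\ell$ for all $\ell$ and some $\sigma\in[0,1]$. For every $B\in[n]$,
$$\log M^*(P_o)\le C\Big(\frac EB+kH\Big)\log n,\qquad H=\min\Big\{B,\frac1{1-\sigma}\Big\}^2. \tag{15}$$

*Proof.* Let $U\in\{0,1\}^n$ mark the positions covered by active intervals longer than $B$. Among the other intervals, delete those with $\nu_\ell<n^{-3}$. At most $2n^2$ intervals of length at most $B$ meet $[n]$, so this changes $P_o$ by at most $2/n$ in variational distance. The remaining short lengths are $1,\dots,B'$ for some $B'\le B$.

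Let $P_u$ be the resulting law of $X$ given $U=u$. The short intervals are independent of $U$. Write $I_{j,\ell}=\{j,\dots,j+\ell-1\}$, and let $x\vee I$ be $x$ with the bits in $I\cap[n]$ set to one. Since $n^{-3}\le\nu_\ell\le E/n\le1/2$, fact (F2) gives
$$\operatorname{Ent}_{P_u}(f^2)\le(2+3\log n)\sum_j\sum_{\ell\le B'}\nu_\ell\,\mathbb E\big[(f(X\vee I_{j,\ell})-f(X))^2\big]. \tag{16}$$

We now grow each interval one bit at a time. Define $\delta_{j,m}=f(X\vee I_{j,m})-f(X\vee I_{j,m-1})$. Then
$$\sqrt{\nu_\ell}\,\big|f(X\vee I_{j,\ell})-f(X)\big|\le\sum_{m=1}^{\ell}\sigma^{\ell-m}\sqrt{\nu_m}\,|\delta_{j,m}|.$$
By Young's convolution inequality, the double sum in (16) is at most
$$H\sum_j\sum_{m\le B'}\nu_m\,\mathbb E[\delta_{j,m}^2]. \tag{17}$$

Let $i=j+m-1$. The difference $\delta_{j,m}$ vanishes unless $i\in[n]$ and $X_i=0$. In that case $|\delta_{j,m}|=|\nabla_if(X\vee I_{j,m})|$.

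Let $\mathcal A_{j,m}$ be the event that $u_i=0$ and $I_{j,m}$ is the only active short interval containing $i$. Activating $I_{j,m}$ maps the configurations with $X_i=0$ bijectively onto $\mathcal A_{j,m}$, and it multiplies their probabilities by $\nu_m/(1-\nu_m)$. Therefore
$$\nu_m\,\mathbb E[\delta_{j,m}^2]\le\mathbb E\big[(\nabla_if(X))^2\,1_{\mathcal A_{j,m}}\big].$$
For fixed $i$, these events are disjoint. Thus (17) is at most $H\,\mathcal E_{P_u}(f)$. By (F1) and (F2), adding BSC noise raises the LSI constant by at most one. Every $P_u$ is therefore $(CH\log n)$-regular.

Finally, $U$ has weight at most $2E/\eta$ with probability at least $1-\eta/2$. All but at most two of its runs of ones are longer than $B$. Such a $U$ is determined by at most $C(E/B+1)$ run boundaries. Lemma 2 with $\log J\le C(E/B+1)\log n$ proves (15). ∎

We next apply this to Markov obfuscation with $\pi\le E/n$.

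*Nonnegative correlation:* Let $\rho\ge0$ and $\gamma_\ell=\Pr[X_\ell=0\mid X_0=0]=1-\pi+\pi\rho^\ell$. Forsström, Gantert and Steif [17, Thm. 3.1] showed that the chain is the burst process with
$$\nu_\ell=1-\frac{\gamma_\ell^2}{\gamma_{\ell-1}\gamma_{\ell+1}}=\frac{\pi(1-\pi)(1-\rho)^2\rho^{\ell-1}}{\gamma_{\ell-1}\gamma_{\ell+1}}.$$
The cases $\rho=0$ and $\pi=0$ are immediate. The Markov property gives $\gamma_{\ell+1}\ge\gamma_1\gamma_\ell$, and the arithmetic–geometric mean inequality gives $\gamma_1\ge\rho^\pi$. For $\pi\le1/4$, it follows that
$$\nu_{\ell+1}\le\rho^{1-2\pi}\nu_\ell\le\sqrt\rho\,\nu_\ell.$$
The chain is thus a monotone burst process. Lemma 4 applies with $\sigma=\rho^{1/4}$, for which
$$1/(1-\sigma)\le4/(1-\rho)\le4L. \tag{18}$$

*Negative correlation:* Let $\rho<0$. Generate the chain from independent instructions "set to 0", "set to 1" and "flip the previous bit". Their probabilities are $1-a$, $1-1/L$ and $-\rho$, where $-\rho\le a\le2\pi$.

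Fix an integer $m>1/(1-\beta)$. The probability that $m$ consecutive flips end at some position in $[n]$ is at most $n(2\pi)^m\to0$. Up to a vanishing variational distance, we may thus compute each bit from the last $m$ instructions, starting from zero. We may also replace instructions of probability below $n^{-3}$ by "set to 0".

Apply (F2) to $f$, viewed as a function of the instructions and the noise bits at level $t\in[q,p]$. Resampling instruction $j$ changes only bits $j,\dots,j+m-1$. Change these bits one at a time, and note that flipping a noise bit changes its probability by a factor of at most $1/q$. This gives
$$\mathbb E\big[\operatorname{Var}_{\zeta_j}f\big]\le mq^{-m}\sum_{i=j}^{j+m-1}\mathbb E\big[(\nabla_if)^2\big],$$
where terms with $i\notin[n]$ are omitted. The modified law is therefore $(C\log n)$-regular, and Lemma 2 yields
$$\log M^*(P_o)\le Ck\log n. \tag{19}$$

### D. Completing the Proofs

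*Proof of Theorem 1.* Secs. IV-A and IV-B give the lower bound. For the upper bound, note that $\rho\ge0$. Lemma 4 with $B=n$ and (18) give
$$\log M^*\le CkL^2\log n.$$
The expected number of runs of ones is at most $1+E/L$. Apply Lemma 3 with $r=0$ to the set of strings with at most $CE/L$ runs. This gives
$$\log M^*\le C\big((E/L)\log n+\min\{k,\sqrt n\}\big).$$
The smaller of the two bounds is at most a constant times the expression in (10). ∎

*Proof of Theorem 2.* Lemma 3 with $\mathcal U=\{0^n\}$ and $r=E/\eta$ shows that every law of energy at most $E$ satisfies
$$\log M^*\le C\big(E+\min\{k,\sqrt n\}\big). \tag{20}$$
For $\kappa\ge\beta$, Sec. IV-B attains this order with i.i.d. laws, which belong to all four classes. Now let $\kappa<\beta$.

An i.i.d. law is $1$-regular, so Lemma 2 gives $\log M^*\le Ck$. Sec. IV-B matches this when $\kappa>0$.

For the class of all laws, take a reliable code of positive rate on the first $\lfloor E\rfloor$ positions, with zeros elsewhere. Let $P_o$ be uniform on its codewords. This matches (20).

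For the two remaining classes, apply Theorem 1 with $\lambda=(\beta-\kappa)/3$. Both $E/L$ and $kL^2$ are then of order $n^{(2\beta+\kappa)/3}$, and the chain belongs to both classes. The matching upper bound is Lemma 4 with $\sigma=1$ and $B=\lceil n^{(\beta-\kappa)/3}\rceil$, together with (19) for negatively correlated chains. ∎

## V. Stealth Communication with VP over Gaussian Channels

Over AWGN channels, amplitude can take the role of burst length. Memory is then unnecessary, and Lemmas 1 and 2 agree to first order.

**Theorem 3.** Let Bob's noise variance be $1$ and Warren's be $q\in(0,1)$. Let $0\le\kappa<\beta<1$ and $k=\Theta(n^\kappa)$. Then
$$\lim_{n\to\infty}\frac1E\sup_{P_o}\log M^*(P_o)=\frac12\cdot\frac{\sqrt{1-\kappa}-\sqrt{\beta-\kappa}}{\sqrt{1-\kappa}+\sqrt{\beta-\kappa}}, \tag{21}$$
where the supremum is over all i.i.d. laws on $\mathbb R^n$ of energy at most $E$. Every smaller throughput per unit energy is achievable with perfect stealth and vanishing error probability.

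Write $a_1=\sqrt{1-\kappa}$ and $a_2=\sqrt{\beta-\kappa}$. The right side of (21) equals $(1-\beta)/(2(a_1+a_2)^2)$. In both parts of the proof, $\xi>0$ is a small constant that tends to zero at the end.

### A. Achievability

Let $X_i=A$ with probability $\pi$ and $X_i=0$ otherwise, where
$$A=(a_1+a_2+2\xi)\sqrt{2\log n},\qquad \pi=E/(nA^2).$$
Thresholding $Y_i$ at $(a_1+\xi)\sqrt{2\log n}$ gives a symbol error probability of at most
$$n^{-(a_1+\xi)^2}+\pi n^{-(a_2+\xi)^2}\le2n^{\kappa-1-\xi^2}.$$

In Lemma 1, take $V=X$ and let $R$ be the posterior law of $X$ given $Y$. Fano's inequality, applied to each symbol, gives
$$D=H(X|Y)\le Cn^{\kappa-\xi^2}\log n=o(k).$$
Let $\mathcal T$ contain the pairs $(x,x)$ for which $x$ has at least $(1-\xi)n\pi$ nonzero entries. Then $\Pr[(X,V)\notin\mathcal T]\to0$ and $\mu\le\pi^{(1-\xi)n\pi}$. Since $k=o(E)$, the bound (4) vanishes for
$$\log M=(1-2\xi+o(1))\,n\pi\log\frac1\pi=(1-2\xi+o(1))\frac{(1-\beta)E}{2(a_1+a_2+2\xi)^2}.$$

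### B. Converse

Now set $A=(a_1+a_2-2\xi)\sqrt{2\log n}$ with $\xi<a_2$. Increasing $q$ only relaxes (1). We may therefore take $q<1$ so close to one that, for some $\gamma\in(0,\beta-\kappa)$,
$$\frac{(a_2-\xi)^2}q<\gamma,\qquad \beta-1+\frac{(a_1-\xi)^2}q<\gamma. \tag{22}$$

Let $P_o$ be any admissible law. All estimates below are uniform in $P_o$. Define $U_i=X_i$ if $|X_i|>A$ and $U_i=0$ otherwise, and let $P_u$ be the law of $X$ given $U=u$. Under $P_u$, the symbols are independent. Each one is either fixed or has the law $P'$ of $X_1$ given $|X_1|\le A$. Markov's inequality gives $P'(|x|>1)\le Cn^{\beta-1}$.

*Small symbols:* Let $t\in[q,1]$ and let $\varphi_t$ be the centered Gaussian density of variance $t$. Let $\psi$, $\Psi$ and $y_*$ be the density, upper tail and median of $P'*\varphi_t$. For large $n$, we have $|y_*|\le2$.

For $y\ge-2$, split the integral defining $\Psi(y)$ at the input value $x=y+3$. Inputs $x\le y+3$ contribute at most $C\psi(y)$, because the ratio of the Gaussian tail to $\varphi_t$ is bounded on $[-3,\infty)$. The other inputs contribute at most
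$$\theta=P'(x>y+3)\le Cn^{\beta-1}.$$
If $\theta>0$, then $y<A$ and
$$\psi(y)\ge\theta\,\varphi_t(A-y),\qquad \psi(y)\ge\tfrac12\varphi_t(|y|+1).$$
Use the first bound when $y\ge(a_1-\xi)\sqrt{2\log n}$ and the second otherwise. By (22),
$$\Psi(y)/\psi(y)\le n^\gamma\qquad\text{for all }y\ge-2. \tag{23}$$

Consider the supremum in (F3). For $y_*<z\le2A$, we have $\log(1/\Psi(z))\le C\log n$. Since $\Psi$ is decreasing, (23) bounds the expression by $Cn^\gamma\log^2n$.

For $z>2A$, the integral up to $2A$ contributes no more than it does at $z=2A$, because $x\log(1/x)$ is increasing for $x<1/e$. Since $P'$ is supported on $[-A,A]$, we also have $(\log\psi)'(y)\le-y/2$ for $y\ge2A$. This gives
$$\Psi(z)\le\frac{2\psi(z)}z,\qquad\int_{2A}^z\frac{dy}{\psi(y)}\le\frac4{z\,\psi(z)}.$$
As $\log(1/\Psi(z))\le Cz^2$, the rest of the integral contributes at most $C$.

The same argument bounds $B_-$. A fixed symbol produces a Gaussian output, which satisfies (3) with constant $2$ [13]. By (F1), every $P_u$ is $\Gamma$-regular with $\Gamma=Cn^\gamma\log^2n$. In particular, $\Gamma k=o(E)$.

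*Large symbols:* The number of nonzero entries of $U$ is binomial with mean at most $E/A^2$. With probability at least $1-\eta$, this number is at most $N=(1+\xi)E/A^2$ and $\|U\|^2\le2E/\eta$. Restrict the mixture to these values of $u$.

For all real $x$ and $y$, we have $(y-x)^2+x^2/A^2\ge y^2/(1+A^2)$, and hence
$$\varphi_1(y-x)\le\sqrt{1+A^2}\;e^{x^2/(2A^2)}\,\varphi_{1+A^2}(y).$$
Thus $P_u^{(1)}$ is at most $(1+A^2)^{N/2}e^{E/(\eta A^2)}$ times a probability measure that depends only on the support of $u$. There are at most $(en/N)^N$ supports. Averaging these measures, we may take
$$\log J=N\log\frac{en}N+\frac N2\log(1+A^2)+\frac E{\eta A^2}=(1+\xi+o(1))\frac{(1-\beta)E}{2(a_1+a_2-2\xi)^2}.$$
Lemma 2 gives $\log M^*\le\log J+o(E)$. Letting $\xi\to0$ completes the proof of Theorem 3. ∎

## VI. Discussion

We first compare with [6]. For $q<p$, the bound (20) shows that the exponent $\max(\beta,1/2)$ of [6] cannot be improved by any obfuscation, encoder or key. The first row of Theorem 2 confirms that i.i.d. obfuscation over BSCs needs a key proportional to the message, as in covert communication [3]. Theorems 1–3 show that this requirement disappears with one bit of memory, or with a Gaussian channel. For example, if $\beta=0.9$ and there is no key, Markov obfuscation hides on the order of $n^{0.6}\log n$ nats, even from a noiseless Warren.

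Perfect stealth at positive rates was studied in [12], and perfectly secure steganography with a key and a noisy channel in [18]. Keyless perfect steganography for Markov covers is known when Bob's channel is noiseless [19]. Bob's noise is what creates the term $kL^2$ in (10). The recent work [20] numerically optimizes cover distributions for a short code, against an observer whose channel is typically worse than Bob's.

The keyless problem is closely related to extracting common randomness without communication. For a fixed indecomposable memoryless source, this is impossible at a positive rate [21], [22], and [14] gives sharp bounds for uniform bits. There is no conflict with these results, because VP obfuscation changes with $n$. The amplitude $(1+\sqrt\beta)\sqrt{2\log n}$ that appears for $\kappa=0$ in Sec. V is the known threshold for exact support recovery [23]. Theorem 3 shows that no other i.i.d. law or code does better to first order, although Bob is not required to recover the support.

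Three remarks conclude the paper. First, as in [6], the message is uniform and its content is not protected. Without a key, Warren can decode as well as Bob, and neither can tell a message from obfuscation under perfect stealth. To give Bob this ability, one can set $t$ message bits equal to $t$ additional key bits. This preserves perfect stealth, and Bob accepts obfuscation with probability $2^{-t}$. Second, the codes are shown to exist but are not computationally efficient. Third, the constants in Theorems 1 and 2, the converse for $p=q$, and the exponents for Markov chains of higher order are not determined here.
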